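# Optimality of State Elimination among Flow Circuits for Markov Chains with Small Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asadi, Chatterjee, Goharshady, Mohammadi and Pavlogiannis compute hitting probabilities, discounted sums and mean payoffs of a Markov chain with $n$ states and treewidth $t$ in $O(n\cdot t^2)$ operations. Their main tool is state elimination along a tree decomposition. Fast matrix multiplication lowers the exponent of $t$, but it does so by adding quantities that belong to walks with different endpoints.

We show that without such additions the bound is tight, including its leading constant. Our model is that of *flow circuits*. These are exact arithmetic circuits in which every intermediate result is homogeneous under diagonal scaling of the transition matrix, and no divisor vanishes at the zero matrix. They may subtract, and they include the semiring circuits of the algebraic path problem. Fix any tree decomposition whose bags, made into cliques, form a connected graph with $n$ vertices, $m$ edges and $\Delta$ triangles. A flow circuit that computes the value of *one* state for all chains on this graph, extended by a target and a trap, needs $4\Delta+2m-1$ operations. State elimination computes the values of all states with at most $4\Delta+9m+3n$. In particular, $\Omega(n\cdot t^2)$ operations are needed on every $t$-tree. On every connected graph that excludes a fixed minor, some elimination order is within a factor $O(\log^4 n)$ of the smallest flow circuit.

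## 1 Introduction

*Markov Chains.* Three standard quantities are attached to a state of a Markov chain (MC): the probability of hitting a target, the expected discounted sum of rewards, and the expected mean payoff. They are computed by probabilistic model checkers, and strategy iteration for Markov decision processes computes them once per round.

*State Elimination and Treewidth.* State elimination removes one vertex at a time and reroutes the probability that passed through it. Removing a vertex with $d$ neighbors costs about $2d^2$ operations. Asadi et al. [2] use a tree decomposition of width $t$ to keep $d\le t$, and obtain $O(n\cdot t^2)$ algorithms for all three objectives.

It is natural to ask whether the factor $t^2$ is needed, especially if only one state is of interest. It is not needed in unrestricted arithmetic. Linear systems of treewidth $t$ can be solved in $O(n\cdot t^{\omega-1})$ operations, where $\omega>2$ is any exponent achievable for matrix multiplication [15]. A matching lower bound must therefore identify what the faster algorithms do and state elimination does not.

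*Flow Circuits.* Give a transition from $u$ to $v$ the *flow* $e_u-e_v$, and let flows add under multiplication. Every walk from $u$ to $v$ then has flow $e_u-e_v$. State elimination only adds quantities of equal flow, and only divides by quantities that are nonzero at the zero matrix. We call any circuit with these two properties a *flow circuit*. Such a circuit may subtract, use arbitrary real constants, and multiply unrelated walks. It need not remove vertices in any order.

*Our Contributions.* Throughout, $G$ is the connected graph on the non-absorbing states, and the chain has one further target and one trap. All lower bounds concern exact computation of the value of a single state, and hold for each of the three objectives.

1. *Every tree decomposition.* If $G$ has $m$ edges and $\Delta$ triangles, a flow circuit needs $2\Delta+m$ multiplications and $4\Delta+2m-1$ operations in total. When $G$ consists of all edges that a given tree decomposition permits, state elimination matches this up to an additive $O(n+m)$ (Theorem 1). The tight bound on $t$-trees is $\Theta(n\cdot t^2)$ (Corollary 1).
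2. *Every minor-free graph.* If $G$ excludes a fixed minor and has treewidth $t$, a flow circuit needs $\Omega(t^3)$ multiplications. Moreover, nested dissection is within a factor $O(\log^4 n)$ of the smallest flow circuit for that particular graph (Theorem 2).
3. *Scope of the model.* The multiplication bounds extend to circuits over $+$, $\times$ and Kleene star that compute the generating series of the walks. Neither condition in the definition of a flow circuit can be dropped (Section 4).

*Closest Related Works.* Klyuyev and Kokovkin-Shcherbak [11] proved Gaussian elimination optimal among methods that operate on whole rows and columns. Hoffman, Martin and Rose [8] showed that every elimination order on the $k\times k$ grid costs $\Omega(k^3)$. Agrawal, Klein and Ravi [1] showed that nested dissection approximates the best order on graphs of bounded degree. These results compare elimination procedures with each other, whereas ours compare them with circuits of arbitrary shape.

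Cubic lower bounds are classical for monotone computation of matrix products and triangle polynomials [9, 10, 14]. Miller [13] proved one for strongly stable matrix multiplication. We borrow from this literature the idea of assigning a separate multiplication to each triangle. Its bounds do not apply directly, because the degree-$k$ part of a hitting probability takes only $k$ matrix-vector products. Our proof instead finds the triangles inside the *divisors*. That step is related to the pumping arguments used for regular expressions [4], which bound the size of formulas. We know of no earlier $\Omega(n\cdot t^2)$ bound for circuits computing a single hitting probability.

## 2 Preliminaries

### 2.1 Markov Chains and Objectives

*Chains on a Graph.* Let $G=(V,E)$ be a connected undirected graph with $n\ge2$ vertices, $m$ edges and $\Delta$ triangles. A *chain on $G$* has the states $V\cup\{\top,\bot\}$, where the target $\top$ and the trap $\bot$ are absorbing. Each $u\in V$ moves with positive probability $x_{uv}$ to each state $v$ that is a neighbor of $u$, or $u$ itself, or $\top$, or $\bot$. The two extra states raise the treewidth by at most two. We write $X=(x_{uv})_{u,v\in V}$, $b_u=x_{u\top}$ and $\ell_u=x_{u\bot}$.

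*Objectives.* Fix a start vertex $s\in V$ and a constant $\lambda\in(0,1]$, and put
$$f=\big((I-\lambda X)^{-1}b\big)_s=\sum_{k\ge0}\lambda^k\,(X^kb)_s .$$
For $\lambda=1$, this is the probability of hitting $\top$ from $s$. It is also the mean payoff when the loop at $\top$ has reward $1$ and all other rewards are $0$. For $\lambda<1$, it is the discounted sum when the transitions from $V$ to $\top$ have reward $1$ and all other rewards are $0$. So a lower bound for $f$ covers all three objectives.

As a power series in the variables $x_{uv}$, the function $f$ has nonnegative coefficients. Its monomials are exactly the products along walks from $s$ to $\top$.

### 2.2 Tree Decompositions and State Elimination

*Tree Decompositions.* A tree decomposition of $G$ is a tree of vertex sets, called *bags*. Each edge lies in some bag, and the bags containing any one vertex form a nonempty subtree. The *width* is the largest bag size minus one, and $\mathrm{tw}(G)$ is the least possible width.

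The *completion* of a decomposition is the graph obtained by making each bag a clique. It is the largest graph for which the decomposition is valid. A *$t$-tree* is built from $K_{t+1}$ by repeatedly joining a new vertex to a clique of size $t$. It is the completion of a decomposition of width $t$.

*State Elimination [2].* We solve $y=\lambda Xy+b$. First replace $X$ by $\lambda X$, which takes $n+2m$ operations. To eliminate a vertex $v$ with $d(v)$ remaining neighbors in $V$, do the following:

- Compute $1-x_{vv}$. Divide $b_v$, and $x_{vw}$ for every remaining neighbor $w$, by it.
- For all remaining neighbors $u,w$, possibly equal, add $x_{uv}x_{vw}$ to $x_{uw}$, creating the edge if necessary. For each such $u$, add $x_{uv}b_v$ to $b_u$.
- Once the smaller system is solved, set $y_v=b_v+\sum_w x_{vw}y_w$.

The total number of operations is at most
$$n+2m+\sum_{v\in V}\big(2d(v)^2+5d(v)+2\big).\tag{1}$$
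To eliminate *along a tree decomposition*, repeatedly take a leaf bag, eliminate those of its vertices that occur in no other bag, and delete the bag.

### 2.3 Flow Circuits

*Circuits.* A circuit is a sequence of *nodes*, the last of which is the output. Each node is a variable $x_{uv}$, a real constant, or an *operation* $+,-,\times,\div$ applied to two earlier nodes. The *size* is the number of operations.

*Flows.* The flow of $x_{uv}$ is $e_u-e_v\in\mathbb Z^{V\cup\{\top,\bot\}}$. The flow of a monomial is the sum of the flows of its factors. A *flow circuit* satisfies two conditions:

- **(F1)** Every divisor is nonzero when all variables are set to $0$. Hence each node has a power series at the origin.
- **(F2)** In the series of each node, all monomials have the same flow.

A node *contains* a monomial if the monomial has a nonzero coefficient in its series. The *flow of a nonzero node* is the common flow of its monomials. A divisor contains the monomial $1$, so it has flow zero, and so does its reciprocal.

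State elimination is a flow circuit. At all times $x_{uw}$ has flow $e_u-e_w$, while $b_u$ and $y_u$ have flow $e_u-e_\top$. Its divisors $1-x_{vv}$ equal $1$ at the origin.

*Problem.* A circuit *solves $G$* if it evaluates to $f$ on a nonempty open subset of the chains on $G$. Since both sides are rational functions, it is then correct on every chain on which it does not divide by zero.

This definition also covers branching. An algorithm that performs boundedly many arithmetic operations and comparisons splits the chains into finitely many semialgebraic sets, one per branch, and one of these has nonempty interior. Our bounds thus apply whenever each branch is a flow circuit.

## 3 Lower Bounds for MCs with Small Treewidth

We first show that a flow circuit gains nothing from the fact that probabilities sum to one (Section 3.1). We then show that it must assemble every cycle of $G$, and locate a multiplication at which this happens (Section 3.2). Applying this to triangles gives the bound for tree decompositions (Section 3.3). Applying it to rectangles in a grid minor gives the bound for minor-free graphs (Section 3.4).

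Throughout this section we fix a flow circuit that solves $G$. We delete all operations that do not lead to the output.

### 3.1 From Probabilities to Arbitrary Weights

The following lemma uses Doob's $h$-transform to turn small positive weights into probabilities.

**Lemma 1.** *The power series of the output is $f$.*

*Proof.* Let $F$ be the output and $\varphi$ its flow. For a positive vector $h$ indexed by the states, put $x^h_{uv}=x_{uv}h_v/h_u$. A node $g$ of flow $\psi$ satisfies
$$g(x^h)=g(x)\prod_v h_v^{-\psi_v}.$$
This holds near the origin, and hence as an identity of rational functions. Divisors have flow zero, so if the circuit is defined at $x$, it is also defined at $x^h$.

Write $W=(I-X)^{-1}$. Choose positive weights $x$ so small that the circuit is defined and $X$ has row sums below $1$. Require also that the ratios $(Wb)_v/(W\ell)_v$, for $v\in V$, are pairwise distinct. Such $x$ form a set with nonempty interior, since the ratios equal $b_v/\ell_v$ at $X=0$.

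For $\tau>0$, put $h_\top=1$, $h_\bot=\tau$, and
$$h_v=(Wb)_v+\tau\,(W\ell)_v\qquad(v\in V).$$
Then $h_u=\sum_v x_{uv}h_v$ for every $u\in V$, where $v$ ranges over all states. So $x^h$ is a chain on $G$, and $F(x^h)=f(x^h)$. Since $f$ has flow $e_s-e_\top$, we get
$$\frac{F(x)}{f(x)}=\prod_v h_v^{(\varphi-e_s+e_\top)_v}\qquad\text{for all }\tau>0 .$$
The left side does not depend on $\tau$. The factors $h_v$ with $v\ne\top$ are nonconstant linear polynomials in $\tau$, and no two are proportional. By unique factorization their exponents vanish, so the right side is $1$. Thus $F=f$ on an open set of weights, and the two series agree. ∎

### 3.2 Finding Cycles in a Circuit

A *cycle* $\gamma$ is a simple directed cycle in $G$ of length at least two. An edge traversed in both directions counts as a cycle of length two. A *$\gamma$-monomial* is a monomial in the variables on the arcs of $\gamma$, and $x_\gamma$ is the product of all these variables. A $\gamma$-monomial of flow zero has equal exponents on consecutive arcs, so it is a power of $x_\gamma$.

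**Lemma 2.** *For every cycle $\gamma$, some divisor contains $x_\gamma^j$ for some $j\ge1$.*

*Proof.* Divisors have flow zero, so it suffices to find one that contains a nonconstant $\gamma$-monomial. Suppose there is none. Let $J$ be the ideal of the power series ring generated by the variables that are not on $\gamma$. Then every divisor has the form $c+g$, with $c$ a nonzero constant and $g\in J$. For any $K\ge 1$,
$$\frac1{c+g}\equiv\sum_{i<K}\frac{(-g)^i}{c^{\,i+1}}\pmod{J^K}.$$
By induction along the circuit, every node is congruent to a polynomial modulo $J^K$. So the output contains only finitely many monomials with fewer than $K$ factors off $\gamma$.

As $G$ is connected, there is a walk from $s$ to a vertex $v$ of $\gamma$. Let $\mu$ be its monomial. By Lemma 1, the output contains $\mu\,x_\gamma^k\,b_v$ for every $k\ge0$. This is a contradiction for $K=\deg\mu+2$. ∎

One cannot insist on $j=1$, since a circuit may compute $1/(1-x_\gamma)$ as $(1+x_\gamma)/(1-x_\gamma^2)$. The next lemma works for any $j$.

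**Lemma 3.** *Let $\gamma$ be a cycle on which at least two arcs are marked. Then there is a multiplication whose operands contain $\gamma$-monomials $\mu_1$ and $\mu_2$, respectively, with the following property. Each $\mu_i$ uses exactly one marked arc, possibly several times, and these two arcs are different.*

*Proof.* Call a $\gamma$-monomial *mixed* if it uses at least two different marked arcs. By Lemma 2, some node contains a mixed monomial. Let $g$ be the first such node, and let $\mu$ be a mixed monomial in it.

The node $g$ is not a variable or a constant. It is not a sum or a difference, since then an operand would contain $\mu$.

Suppose that $g=g_1/g_2$. Then $\mu=\mu_1\mu_2$, with $\mu_1$ in $g_1$ and $\mu_2$ in $1/g_2$. If $\mu_2=1$, then $g_1$ contains $\mu$. Otherwise, $\mu_2$ is a product of nonconstant monomials of $g_2$. These are $\gamma$-monomials of flow zero, hence positive powers of $x_\gamma$, hence mixed. Both cases contradict the choice of $g$.

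So $g=g_1\times g_2$, and $\mu=\mu_1\mu_2$ with $\mu_i$ in $g_i$. Neither factor is mixed but their product is, which gives the stated property. ∎

### 3.3 A Tight Bound for Every Tree Decomposition

There are $T=2\Delta+m$ cycles of length two or three. For each of them, mark all its arcs and choose one multiplication as in Lemma 3. We call the chosen multiplications *special*.

**Lemma 4.** *There are exactly $T$ special multiplications.*

*Proof.* The operands of the multiplication chosen for $\gamma$ contain $x_{uv}^{\alpha}$ and $x_{u'v'}^{\beta}$, where $\alpha,\beta\ge1$ and $(u,v),(u',v')$ are different arcs of $\gamma$. By (F2), the operands have flows $\alpha(e_u-e_v)$ and $\beta(e_{u'}-e_{v'})$. These flows determine the two arcs. Two different arcs lie on at most one cycle of length two or three, so the multiplication determines $\gamma$. ∎

The results of these multiplications must still be combined, which doubles the count.

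**Lemma 5.** *The circuit has size at least $2T-1$.*

*Proof.* Call a node *pure* if it contains a positive power of a single variable $x_{uv}$ with $u,v\in V$ and $u\ne v$. We use three facts.

- Both operands of a special multiplication are pure, by construction.
- A special multiplication is not pure. Otherwise, the flows of both its operands would be nonnegative multiples of the flow of one arc. But they are positive multiples of the flows of two different arcs.
- Every pure operation has a pure operand. This is clear for sums, differences and products. In a quotient, the reciprocal of the divisor has flow zero, so the numerator is pure.

Let $B$ be the number of non-special operations. Together they have $2B$ operand slots. Every impure operation other than the output fills some slot, and by the first fact this slot belongs to a non-special operation. Every pure operation is non-special by the second fact, and by the third it has a slot filled by a pure node. Slots filled by pure and by impure nodes are distinct. Counting over all $T+B$ operations gives $2B\ge T+B-1$. Hence $B\ge T-1$. ∎

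Now suppose that $G$ is the completion of a tree decomposition, and eliminate along this decomposition. When $v$ is eliminated, its remaining neighbors lie in one bag, so they are already pairwise adjacent and no edge is created. Counting each edge and each triangle at its first eliminated vertex gives
$$\sum_v d(v)=m,\qquad \sum_v\binom{d(v)}2=\Delta,\qquad\text{and so}\qquad\sum_v d(v)^2=T .$$
Substituting into (1) and using Lemmas 4 and 5, we obtain our main result.

**Theorem 1.** *Let $G$ be a connected graph with $n\ge2$ vertices, $m$ edges and $\Delta$ triangles. Every flow circuit that solves $G$ has at least $2\Delta+m$ multiplications and size at least $4\Delta+2m-1$. If $G$ is the completion of a tree decomposition, then state elimination along that decomposition computes the values of all vertices by a flow circuit of size at most $4\Delta+9m+3n$.*

In a $t$-tree, eliminating in the reverse order of construction gives $d(v)=t$ for $n-t$ vertices, followed by the values $t-1,\dots,0$. Hence
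$$T=(n-t)\,t^2+\tfrac16(t-1)\,t\,(2t-1)\ \ge\ \tfrac13\,n\,t^2 .$$

**Corollary 1.** *Every flow circuit that solves a $t$-tree with $n$ vertices has at least $n\cdot t^2/3$ multiplications. The minimum size of such a circuit is $(2+o(1))\cdot n\cdot t^2$ when $t\to\infty$ and $n/t\to\infty$. For the complete graph $K_n$, it is $\frac23n^3+O(n^2)$.*

*Example 1.* The running example of [2] has the bags $\{2,3,6\}$, $\{1,2,3\}$, $\{3,4,6\}$, $\{2,5,6\}$, $\{5,6,8\}$, $\{4,6,7\}$ and $\{7,9\}$. Their completion has $14$ edges and $6$ triangles, so every flow circuit for it needs $26$ multiplications. State elimination along these bags forms exactly $26$ products $x_{uv}x_{vw}$.

### 3.4 A Nearly Tight Bound for Every Minor-Free Graph

A sparse graph may have large treewidth and no triangles. In that case we apply Lemma 3 to longer cycles, much as Sperner's lemma finds a three-colored triangle in a triangulated polygon.

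The *support* of a multiplication with nonzero operands is the set of states at which the flow of at least one operand is nonzero. Recall that $G$ has a $k\times k$ *grid minor* if there are disjoint connected sets $B_{(i,j)}\subseteq V$, for $1\le i,j\le k$, such that the sets of adjacent grid points are joined by an edge.

**Lemma 6.** *Let $G_1,G_2,\dots$ be vertex-disjoint subgraphs of $G$, where $G_r$ has a $k_r\times k_r$ grid minor. Then the circuit has at least $2\sum_r\binom{k_r}3$ multiplications.*

*Proof.* Consider one $k\times k$ grid minor. Choose integers with $1\le c<p\le k$ and $c+2\le q\le k$. The number of choices is $\sum_{j<k}j(j-1)=2\binom k3$.

Split the grid points on the boundary of the rectangle $[c,p]\times[c,q]$ into three nonempty consecutive segments:

- the points $(i,j)$ with $\min(i,j)=c$;
- the points $(p,j)$ with $c<j<q$;
- the points $(i,q)$ with $c<i\le p$.

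The boundary lifts to a cycle $\gamma$ in $G$ that traverses the corresponding sets $B_{(i,j)}$ in order. The segments lift to three paths that partition the vertices of $\gamma$. Mark the three arcs that lead from one path to the next, and apply Lemma 3.

The operands have the same flows as the $\gamma$-monomials $\mu_1$ and $\mu_2$, so the support is contained in $\gamma$. Suppose the marked arc used by $\mu_1$ leads from path $A$ to path $A'$. Arcs inside a path contribute nothing to the total flow over that path. So the flow of $\mu_1$ has a positive sum over $A$ and a negative sum over $A'$, and the support meets both paths. The same holds for $\mu_2$. Two different marked arcs touch all three paths, so the support meets all three.

Now consider the grid points $(i,j)$ for which $B_{(i,j)}$ meets the support. They lie in the rectangle and include a point of each segment. Among them, the largest $i$ is therefore $p$, the largest $j$ is $q$, and the smallest $\min(i,j)$ is $c$. So different triples $(c,p,q)$ yield different multiplications.

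Multiplications obtained from different subgraphs $G_r$ have disjoint nonempty supports, so the counts add up. ∎

For example, the $t\times L$ grid with $L\ge t\ge3$ and $n=tL$ vertices needs $2\lfloor L/t\rfloor\binom t3=\Omega(n\cdot t)$ multiplications.

To treat arbitrary minor-free graphs, define
$$\Lambda(G)=\max\sum_r\big(\mathrm{tw}(G_r)+1\big)^3,$$
where the maximum is over families of vertex-disjoint nonempty subgraphs of $G$. Single vertices give $\Lambda(G)\ge n$.

Fix a graph $H$. We use two published facts, whose constants $\alpha,\eta>0$ depend only on $H$:

- Every $H$-minor-free graph of treewidth $w$ has a $\lfloor\alpha w\rfloor\times\lfloor\alpha w\rfloor$ grid minor [3].
- Every $H$-minor-free simple graph on $N$ vertices has at most $\eta N$ edges [12].

The following upper bound is nested dissection [5], analyzed through contractions in the manner of Gilbert and Tarjan [6].

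**Lemma 7.** *If $G$ is $H$-minor-free, then some elimination order uses $O_H(\Lambda(G)\cdot\log^4n)$ operations.*

*Proof.* We build a hierarchy of connected *pieces*, starting from $V$. For a piece $P$, choose a set $S_P\subseteq P$ of at most $\mathrm{tw}(G[P])+1$ vertices whose removal leaves components of size at most $|P|/2$. A suitable bag of an optimal decomposition of $G[P]$ has this property. The components are the children of $P$.

The sets $S_P$ are nonempty and partition $V$, so there are at most $n$ pieces. They form $h\le1+\log_2n$ levels. Pieces on one level are disjoint, so
$$\sum_P|S_P|^3\le h\cdot\Lambda(G).\tag{2}$$

Eliminate the sets $S_P$ level by level, deepest first. The outside neighborhood $N(P)$ lies in the union of the sets $S_A$ over the proper ancestors $A$ of $P$. When a vertex of $S_P$ is eliminated, its remaining neighbors lie in $S_P\cup N(P)$. Write $d_{P,A}=|N(P)\cap S_A|$. By (1) and convexity, the cost is at most a constant times
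$$\sum_P\big(|S_P|+|N(P)|\big)^3\ \le\ h^2\sum_P\Big(|S_P|^3+\sum_Ad_{P,A}^3\Big).\tag{3}$$

Put $a=2\eta$. The pairs $(P,A)$ with $d_{P,A}\le a$ contribute at most $a^3nh$ to $\sum_{P,A}d_{P,A}^3$.

For the other pairs, fix $A$ and one level below it. Let $D$ be the sum of $d_{P,A}$ over the pieces $P$ on this level with $d_{P,A}>a$. Contract each of these pieces to a vertex, and keep only these vertices, $S_A$, and the edges between the two groups. This minor of $G$ has $D$ edges and at most $|S_A|+D/a$ vertices. Hence $D\le\eta|S_A|+D/2$, that is, $D\le a|S_A|$. Since $d_{P,A}\le|S_A|$, the cubes of these numbers sum to at most $a|S_A|^3$.

Summing over all $A$ and all levels, and using (2), we bound (3) by
$$h^2\big((1+ah)\,h\,\Lambda(G)+a^3nh\big)=O_H\big(h^4\Lambda(G)\big).\qquad∎$$

For the matching lower bound, take a family that attains $\Lambda(G)$. The members with $\lfloor\alpha\cdot\mathrm{tw}(G_r)\rfloor<3$ contribute $O_H(n)$ in total, and Theorem 1 already gives $m\ge n/2$ multiplications. Every other member has a grid minor of side $k_r\ge3$ with $(\mathrm{tw}(G_r)+1)^3=O_H\big(\binom{k_r}3\big)$, so Lemma 6 accounts for these members. This proves the following theorem.

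**Theorem 2.** *Fix a graph $H$, and let $G$ be a connected $H$-minor-free graph with $n\ge2$ vertices and treewidth $t$. Every flow circuit that solves $G$ has $\Omega_H(\Lambda(G))$ multiplications, and in particular $\Omega_H(t^3)$. State elimination in a suitable order is a flow circuit of size $O_H(\Lambda(G)\cdot\log^4n)$. The cost of finding the order is not counted.*

## 4 Scope of the Model

*Semiring Circuits.* A *semiring circuit* uses nonnegative constants, $+$, $\times$, and the star $g^*=1/(1-g)$, applied to nodes with constant term below $1$. Unambiguous path expressions with shared subexpressions [17], evaluated over the reals, are of this kind. For these circuits, condition (F2) need not be assumed.

**Corollary 2.** *The lower bounds on multiplications in Theorems 1 and 2 hold for every semiring circuit whose output is the series $f$.*

*Proof.* Replace the nodes whose series is zero by the constant $0$, and delete the nodes that no longer lead to the output. No cancellation can occur. So every monomial of an operand of a sum or a star occurs in the result. In a product, it occurs after multiplication by any fixed monomial of the other operand.

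Thus, if a result has a single flow, so do its operands. The output has a single flow, so all nodes do. The operand $g$ of a star has flow zero or vanishes, because $g^*$ contains $1$. Writing each star as a subtraction and a division therefore gives a flow circuit with no new multiplications. ∎

*Bounded Mixing.* Suppose a circuit satisfies (F1), its divisors have flow zero, and its output is the series $f$. Suppose also that the monomials of each node have at most $r$ different flows.

Split each node into its parts of equal flow. Sums, differences and quotients can be computed part by part, and each multiplication becomes at most $r^2$ multiplications. The result is a flow circuit. On a $t$-tree, the original circuit therefore has at least $n\cdot t^2/(3r^2)$ multiplications. For such circuits, saving a factor $t^\varepsilon$ requires some node to mix $\Omega(t^{\varepsilon/2})$ flows.

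*Both Conditions Are Needed.* Let $G=K_n$. Strassen's algorithm [16] inverts $I-\lambda X$ in $O(n^{\log_27})$ operations, and its divisors equal $1$ at the origin. So (F1) alone does not give Theorem 1.

Homogeneity alone does not give it either. Put $p_s=1$ and $p_v=x_{sv}$ for $v\ne s$. The matrix $Y$ with entries $p_ux_{uv}/p_v$ has flow zero throughout, and
$$f=\sum_v\big((I-\lambda Y)^{-1}\big)_{sv}\,p_v\,b_v .$$
Applying Strassen's algorithm to $I-\lambda Y$ gives a circuit of subcubic size in which every node obeys the scaling law from the proof of Lemma 1. It violates (F1) by dividing by $p_v$.

*Limitations.* Our bounds do not cover approximate computation. They also do not cover methods that add the probabilities of transitions to different states. One example is the Grassmann–Taksar–Heyman variant of elimination [7], which uses such a sum in place of $1-x_{vv}$. Finally, we do not determine whether some elimination order is nearly optimal among flow circuits on every graph. Bounded-degree expanders are the natural next case.
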